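\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\def\ci{\perp}
\def\nci{\not\perp}

\title{Faithfulness in Chain Graphs:\\ The Case of Shared Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Lauritzen-Wermuth-Frydenberg chain graphs whose parameters are shared among nodes and among edges, as in stationary time series and in models for networks. We prove that, however the parameters are shared, almost all the distributions in the model are faithful to the graph, provided that the variables are discrete with at least three states or Gaussian with at least two dimensions. Both bounds are sharp. For one-dimensional Gaussian variables, we prove moreover that it is undecidable whether the model contains a faithful distribution, even for stationary processes with six parameters.
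\end{abstract}

\section{Introduction}

The subject of this paper is faithfulness in Lauritzen-Wermuth-Frydenberg chain graphs when different nodes, or different edges of the same kind, are forced to have the same parameters. Such sharing makes it possible to learn from a single time series (Dahlhaus and Eichler, 2003) or a single network (Tchetgen Tchetgen et al., 2021), and it also expresses symmetry (H{\o}jsgaard and Lauritzen, 2008). We prove that almost all parameter values give a faithful distribution, for every graph and every way of sharing, if the variables have at least three states or are Gaussian vectors of dimension at least two. For binary variables and for one-dimensional Gaussian variables, stationarity alone can rule out faithfulness. In the latter case, no algorithm can tell which models with shared parameters contain a faithful distribution.

Without sharing, faithfulness is known to hold almost everywhere for acyclic directed graphs (Spirtes et al., 1993, Theorem 3.2; Meek, 1995), for discrete and Gaussian chain graphs (Pe\~na, 2009, 2011), and for Gaussian chain graphs with the Andersson-Madigan-Perlman interpretation (Levitz et al., 2001). These theorems say nothing about a model with shared parameters, because such a model is itself a null set. Their proofs do not carry over either. Pe\~na (2011), for instance, obtains each dependence by deleting all the edges outside one route, which is impossible if the deleted edges share parameters with the remaining ones. Boeken et al. (2024) show that, in a regular exponential family of Bayesian networks, one faithful member makes faithfulness typical. Here the existence of that member is the whole question.

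The closest earlier work is by Boege et al. (2024), on finite Gaussian acyclic directed graphs. They prove generic faithfulness when only variances or only edge coefficients are shared, and they show by example that it can fail when both are. For stationary processes, Schamberg and Coleman (2019) note that the classical theorems do not apply and prove a measure zero result for one family of independence statements, and Gonz\'alez-P\'erez (2025) studies faithfulness of VARMA processes. In structure learning for time series, faithfulness is usually assumed (see Gerhardus, 2024).

Our results have two main consequences.
\begin{itemize}
\item Above the two bounds, the separation criterion for chain graphs remains complete under any sharing of parameters, and the usual measure-theoretic argument for faithfulness remains valid. In fact, one explicit list of eighteen numbers defines a faithful three-state distribution on every chain graph.
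\item In the setting of Pe\~na (2011), with one real Gaussian variable per node, the theorem cannot be recovered by listing its exceptions. No decidable condition on the graph and the sharing describes the stationary models for which it holds.
\end{itemize}

Section 2 fixes the terminology, and Section 3 defines the models. Section 4 contains the positive results. Section 5 shows that they are sharp and proves the undecidability. Section 6 concludes.

\section{Preliminaries}

Our terminology follows Lauritzen (1996) and Pe\~na (2011). Juxtaposition of sets denotes union. A graph $G$ over $V$ has lines $u-v$ and arrows $u\to v$, with at most one edge between two nodes. We write $Pa(B)$ for the set of nodes with an arrow into $B$. A route of length $\ell$ is a sequence $v_0,\ldots,v_\ell$ of nodes, not necessarily distinct, in which consecutive nodes are adjacent. The graph is a chain graph if no route returns to its first node using only lines and forward arrows, with at least one arrow. Its components are the maximal sets connected by lines.

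A section of a route is a maximal subroute without arrows, possibly a single node. It is a collider section if the route has an arrow pointing into it on both sides. We write $col(\rho)$ for the number of collider sections of $\rho$. A route is superactive with respect to $K$ if all its collider sections meet $K$ and all its other sections avoid $K$. For finite disjoint sets $I$, $J$ and $K$, we write $I\ci_G J|K$ if no such route joins $I$ to $J$. We write $I\ci_p J|K$ if $X_I$ and $X_J$ are independent given $X_K$ under $p$. The distribution $p$ is Markovian with respect to $G$ if the first relation always implies the second, and faithful to $G$ if the two are equivalent.

A time series chain graph is a chain graph over $N\times\mathbb Z$, with $N$ finite, that is invariant under the shift of time. Its lines join nodes with the same time, and its arrows advance time by $0,\ldots,\tau$ steps for some fixed $\tau\geq1$. The nodes with a given time form a slice, and $G[s,t]$ is the subgraph induced by the slices $s,\ldots,t$. From now on, a CG is either a finite chain graph or a time series chain graph. In both cases the components are finite.

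We also need two facts about cumulants. Let $R$ be a commutative ring containing $\mathbb Q$. Let $E$ be an $R$-linear functional with $E[1]=1$ on the functions from a finite set to $R$. The joint cumulant $\kappa(A_1,\ldots,A_n)$ is the coefficient of $t_1\cdots t_n$ in the formal series $\log E[\exp\sum_s t_sA_s]$. It is multilinear, and formally
\begin{equation}\label{eq:cum}
\log E[e^{A}]=\sum_{n\geq1}\frac{1}{n!}\,\kappa(\underbrace{A,\ldots,A}_{n}).
\end{equation}
If $S_1,\ldots,S_n$ are disjoint non-empty index sets, then (Leonov and Shiryaev, 1959)
\begin{equation}\label{eq:ls}
\kappa\Big(\prod_{s\in S_1}A_s,\ldots,\prod_{s\in S_n}A_s\Big)=\sum_{\mathcal P}\prod_{P\in\mathcal P}\kappa(A_s:s\in P).
\end{equation}
The sum is over the partitions $\mathcal P$ of $S_1\ldots S_n$ whose join with $\{S_1,\ldots,S_n\}$ has a single block. Both formulas amount to polynomial identities between moments, so they do not require $E$ to be positive.

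\section{Parameterization of chain graphs}

We specify a distribution through one conditional distribution for each component $B$ of a CG $G$.

In the \emph{discrete case}, each $X_v$ takes values in $\{0,\ldots,r-1\}$. Let $\mathcal C(B)$ consist of the subsets of $B\,Pa(B)$ that meet $B$ and in which any two nodes are adjacent or both in $Pa(B)$. The parameters are arbitrary real functions $\theta_C$, and
\begin{equation}\label{eq:disc}
p(x_B|x_{Pa(B)})\propto\exp\sum_{C\in\mathcal C(B)}\theta_C(x_C).
\end{equation}

In the \emph{Gaussian case}, each $X_v$ takes values in $\mathbb R^m$. Means do not affect independence, so we set them to zero. The parameters are a symmetric $m\times m$ matrix $D_v$ for each node and an $m\times m$ matrix $A_{uv}=A_{vu}^T$ for each edge, and
\begin{equation}\label{eq:gauss}
p(x_B|x_{Pa(B)})\propto\exp\Big(-\frac12\sum_{v\in B}x_v^TD_vx_v+\sum x_u^TA_{uv}x_v\Big).
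\end{equation}
The last sum is over the lines $u-v$ in $B$ and the arrows $u\to v$ into $B$. For $m=1$, this is the parameterization of Pe\~na (2011) up to signs.

For a time series CG, we require the parameters to be invariant under the shift. Thus they always form a vector $\theta$ in some $\mathbb R^d$. In the discrete case every $\theta$ is admissible. In the Gaussian case, $\theta$ is admissible if each distribution (\ref{eq:gauss}) has a positive definite precision matrix and, for a time series, the resulting autoregression is stable, i.e. its companion matrix has spectral radius less than one. For admissible $\theta$, we let $p_\theta$ be the product of the conditional distributions if $G$ is finite, and the stationary process that they generate otherwise.

We call $\theta$ \emph{homogeneous} if it treats all nodes alike, all lines alike and all arrows alike:
\begin{itemize}
\item In the discrete case, there are positive tables $a$, $b$ and $c$, with $b$ symmetric, such that $e^{\theta_C}$ equals $a(x_v)$ for every node, $b(x_u,x_v)$ for every line, $c(x_u,x_v)$ for every arrow $u\to v$, and $1$ for every larger set $C$.
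\item In the Gaussian case, all the $D_v$ are equal, all the lines have the same symmetric matrix, and all the arrows $u\to v$ have the same matrix $A_{uv}$.
\end{itemize}
A \emph{sharing scheme} is any linear subspace $L$ of $\mathbb R^d$ that contains the homogeneous vectors. The choice $L=\mathbb R^d$ imposes nothing on a finite CG, and only stationarity on a time series CG. Other examples are invariance under a group of automorphisms, and \emph{colourings}, which partition the nodes, the lines and the arrows into classes with equal parameters.

Let $\Theta_L$ be the set of admissible vectors in $L$. It is open in $L$, and it contains the homogeneous vectors that make the variables independent. Hence it has positive Lebesgue measure in $L$. The words ``almost all'' refer to this measure.

\begin{lemma}\label{lem:zeroone}
Let $G$ be a CG and $L$ a sharing scheme. Suppose that, whenever $i\nci_G j|K$, there is some $\theta\in\Theta_L$ with $i\nci_{p_\theta}j|K$. Then $p_\theta$ is faithful to $G$ for almost all $\theta\in\Theta_L$. Otherwise, it is faithful for none.
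\end{lemma}

\begin{proof}
The last claim is immediate. For the first, we begin by checking that $p_\theta$ is Markovian. For finite $G$, this is the standard fact that factorization implies the global Markov property (Lauritzen, 1996, Proposition 3.30, Theorems 3.34 and 3.36; see Studen\'y, 1998, for the formulation with routes). For a time series, fix all the variables before time $s$ at zero and generate the slices $s,\ldots,t$. The result factorizes with respect to $G[s,t]$, and a separation in $G$ is also one in $G[s,t]$. As $s\to-\infty$, its finite-dimensional marginals converge to those of $p_\theta$. These are discrete or regular Gaussian, so the independencies pass to the limit.

Now fix $i$, $j$ and $K$. In the Gaussian case, $i\ci_{p_\theta}j|K$ means that the conditional covariance matrix $\Sigma_{ij|K}$ of $X_i$ and $X_j$ given $X_K$ vanishes. Its entries are rational in $\theta$. For a time series, this is because the stationary covariances are determined by a linear system, the Lyapunov equation.

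In the discrete case, independence is the vanishing of finitely many polynomials in marginal probabilities, and these are real analytic in $\theta$. To see this for a time series, let $T$ be the transition matrix of the Markov chain formed by $\tau$ consecutive slices. Let $e$ be the row vector indicating the all-zero state, and $\mathbf 1$ the column vector of ones. As $T$ is irreducible, $I-T+\mathbf 1e$ is invertible and the stationary distribution is
\begin{equation}\label{eq:pi}
\pi=e\,(I-T+\mathbf 1e)^{-1}.
\end{equation}

A rational or real analytic function on $L$ that is not identically zero vanishes only on a null set (Mityagin, 2020). There are countably many triples $(i,j,K)$. So, for almost all $\theta$, every triple with $i\nci_G j|K$ has $i\nci_{p_\theta}j|K$. This gives faithfulness, since $I\nci_G J|K$ implies $i\nci_G j|K$ for some $i\in I$ and $j\in J$.
\end{proof}

\section{Faithfulness in chain graphs}

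By Lemma \ref{lem:zeroone}, it suffices to realize each dependence with homogeneous parameters. The obstacle is that collider sections contribute with a negative sign, so different routes can cancel. We remove the sign by evaluating the relevant rational functions at complex or negative parameter values, which do not define probability distributions.

We start with the Gaussian case. The weight of a route $\rho=(v_0,\ldots,v_\ell)$ is
\[
w(\rho)=D_{v_0}^{-1}A_{v_0v_1}D_{v_1}^{-1}\cdots A_{v_{\ell-1}v_\ell}D_{v_\ell}^{-1}.
\]
The next lemma is a version for conditional covariances in CGs of the walk-sums of Malioutov et al. (2006) and the trek rule (Sullivant et al., 2010). See also Zhao (2024).

\begin{lemma}\label{lem:routes}
Let $G$ be a CG with maximum degree $g$, and let $\theta$ be an admissible Gaussian parameter with $g\max\|A_{uv}\|\max\|D_v^{-1}\|<1/2$. Then, for $i,j\notin K$,
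\[
\Sigma_{ij|K}=\sum_\rho(-1)^{col(\rho)}w(\rho),
\]
where the sum is over the routes from $i$ to $j$ that are superactive with respect to $K$. The sum converges absolutely.
\end{lemma}

\begin{proof}
Let $G$ be finite. Collect the parameters in block matrices $D$ and $A=M+W+W^T$, where $M$ holds the lines and $W$ holds the blocks $A_{vu}$ with $u\to v$. Put $\Omega=D-M$. By (\ref{eq:gauss}), the precision matrix of $p_\theta$ is
\[
(I-\Omega^{-1}W)^T\Omega(I-\Omega^{-1}W)=D-(A-W^T\Omega^{-1}W).
\]
The conditional covariance given $X_K$ is the inverse of its restriction to $V\setminus K$. Expand this inverse, and $\Omega^{-1}$ inside it, in geometric series around $D^{-1}$. Each term is, up to sign, the weight of a route that has been cut into steps at nodes outside $K$. A step is either a single edge, with sign $+1$, or a collider section together with its two arrows, with sign $-1$. At most $g^\ell$ routes of length $\ell$ start at $i$, and each can be cut in at most $2^\ell$ ways. So the expansion converges absolutely.

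Fix a route. It can be cut only if its non-collider sections avoid $K$. A collider section that meets $K$ must lie inside one step, and contributes the factor $-1$. A collider section that avoids $K$ can be treated in either way, and contributes $1-1=0$. This proves the formula.

For a time series, apply it to $G[s,t]$ and let the window grow, as in Lemma \ref{lem:zeroone}.
\end{proof}

\begin{theorem}\label{the:gauss}
Let $G$ be a CG with Gaussian variables of dimension $m\geq2$, and let $L$ be any sharing scheme. Then $p_\theta$ is faithful to $G$ for almost all $\theta\in\Theta_L$.
\end{theorem}

\begin{proof}
Suppose that a superactive route of length $\ell$ joins $i$ and $j$. Give every node the matrix $I$, every line $\delta I$, and every arrow $u\to v$ the matrix $A_{uv}=\delta C$. For real $C$ and small $\delta$, this parameter lies in $\Theta_L$. Let $\beta=(1,0,\ldots,0)^T$. By Lemma \ref{lem:routes}, the coefficient of $\delta^\ell$ in $\beta^T\Sigma_{ij|K}\beta$ is a polynomial $f(C)$.

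Evaluate $f$ at the complex matrix $C=\beta\alpha^T$, where $\alpha=(1,\sqrt{-2},0,\ldots,0)^T$. Apart from $\delta^\ell$, the number $\beta^Tw(\rho)\beta$ is then a product with one factor for each section of $\rho$. The factor is $\alpha^T\alpha=-1$ for a collider section, and $\alpha^T\beta=\beta^T\beta=1$ for any other section. So $f(\beta\alpha^T)$ is the number of superactive routes of length $\ell$ from $i$ to $j$, which is positive. Hence $f$ is not the zero polynomial, and $f(C)\neq0$ for some real $C$. Then $\Sigma_{ij|K}\neq0$ for some small $\delta$, and Lemma \ref{lem:zeroone} applies.
\end{proof}

The discrete case takes two more lemmas. Let $r\geq3$ and $R=\mathbb R[[\delta]]$. The order of a non-zero element of $R$ is the least exponent in it. We call the element \emph{positive} if the corresponding coefficient is positive, and \emph{non-negative} if it is positive or zero. Products and formally convergent sums of non-negative elements are non-negative, and the order of such a sum is the least order of a term.

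We substitute the following elements of $R$ for the homogeneous tables:
\begin{equation}\label{eq:witness}
\begin{array}{l}
a(0)=1,\quad a(1)=\delta,\quad a(2)=-2\delta,\quad a(x)=0\ \text{ for }x\geq3,\\[2pt]
b(1,1)=1+\delta,\quad b(2,2)=1-\delta,\quad c(1,x)=e^{\delta}\ \text{ for }x\neq0.
\end{array}
\end{equation}
All the other entries of $b$ and $c$ equal $1$. State $1$ transmits dependence to the children of a node. State $2$ is invisible to the children, and its role is to reverse the sign of the contribution of the normalizing constants.

Fix $K$ and a component $B$. For $U\subseteq B$ and indeterminates $t_v,h_v$, put
\[
Z_U(t,h)=\sum_{x_U}\prod_{v\in U}a(x_v)\,e^{t_v1[x_v=1]+h_v1[x_v\neq0]}\prod_{u-v\text{ in }U}b(x_u,x_v).
\]
This is $1$ modulo $\delta$, so we can define
\[
\Phi_B(t,h)=\log Z_{B\setminus K}(t,h)-\log Z_B(0,h)\in R[[t,h]].
\]
Given a non-constant monomial $t^\mu h^\nu$, call $S\subseteq B$ \emph{suitable} if
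\begin{itemize}
\item $S$ induces a connected subgraph and contains every node that appears in the monomial, and
\item $S$ avoids $K$ if $\mu\neq0$, and meets $K$ if $\mu=0$.
\end{itemize}
The next proof computes the first term of a Mayer expansion. Negative weights in such expansions are familiar from the theory of lattice gases (Scott and Sokal, 2005).

\begin{lemma}\label{lem:local}
The coefficient of a non-constant monomial in $\Phi_B$ is zero if no set is suitable for it. Otherwise, it is positive of order $2s-1$, where $s$ is the least size of a suitable set.
\end{lemma}

\begin{proof}
Replace $\delta$ by a separate variable $\epsilon_v$ in each factor $a(x_v)$, and by $\epsilon_{uv}$ in each factor $b(x_u,x_v)$. Then $Z_U$ is a multilinear polynomial in these variables with constant term $1$. A monomial that contains $\epsilon_{uv}$ also contains $\epsilon_u$ and $\epsilon_v$. So the variables in a monomial $\epsilon^n$ of $Z_U$ or $\log Z_U$ form a subgraph $H$.

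To find the coefficient $\Lambda_n(t,h)$ of $\epsilon^n$ in $\log Z_U$, we may set the variables outside $H$ to zero. Hence $\Lambda_n$ involves $t_v$ and $h_v$ only for $v$ in $H$, and it is the same for all $U$ that contain $H$. It vanishes if $H$ is disconnected, because $Z_U$ then factorizes. The coefficient of $\epsilon^n$ in $\Phi_B$ is $\Lambda_n(t,h)-\Lambda_n(0,h)$ if $H$ avoids $K$, and $-\Lambda_n(0,h)$ if $H$ meets $K$.

Therefore $\epsilon^n$ contributes to $t^\mu h^\nu$ only if $H$ is connected and its node set is suitable. Its degree is then at least $2s-1$, with equality exactly when $H$ is a tree on $s$ nodes and $\epsilon^n$ is squarefree. Such monomials exist, since a suitable set has a spanning tree.

Such a monomial is not a product of two or more non-constant monomials of $Z_U$, as these would split $H$ into subgraphs with disjoint node sets. So it has the same coefficient in $\log Z_U$ as in $Z_U$. Only two configurations contribute, with all the nodes of $H$ in state $1$ or all in state $2$. Writing $t(H)$ and $h(H)$ for sums over the nodes of $H$, we get
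\[
\Lambda_n=e^{t(H)+h(H)}+(-2)^s(-1)^{s-1}e^{h(H)}=e^{h(H)}\big(e^{t(H)}-2^s\big).
\]
The contribution to $\Phi_B$ is thus $e^{h(H)}(e^{t(H)}-1)$ if $H$ avoids $K$, and $(2^s-1)e^{h(H)}$ if $H$ meets $K$. In either case, $t^\mu h^\nu$ has a positive coefficient in it. Now set all the new variables equal to $\delta$.
\end{proof}

For finite $G$, the tables (\ref{eq:witness}) give a function $p$ with values in $R$ and total mass one, because every normalizing constant is $1$ modulo $\delta$. Modulo $\delta$, all the mass is on the zero configuration, so we can condition on $x_K=0$. Let $E$ and $\kappa$ denote the resulting expectation and cumulants, and let $Y_v=1[x_v=1]$.

\begin{lemma}\label{lem:positive}
Let $G$ be a finite CG. All the joint cumulants of the variables $Y_v$, $v\notin K$, are non-negative. If a superactive route $\rho$ of length $\ell$ joins $i$ and $j$, possibly equal, then $\kappa(Y_i,Y_j)$ is positive of order at most $2\ell+1$.
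\end{lemma}

\begin{proof}
We use induction on the number of components, starting with the empty graph. Let $B$ be a component with no outgoing arrows. Let $E'$ and $\kappa'$ refer to the graph without $B$ and the set $K\setminus B$. Summing over $x_B$ first gives
\[
\log E\Big[\exp\sum_{v\notin K}t_vY_v\Big]=\text{const}+\log E'[e^\Psi],\qquad
\Psi=\sum_{v\notin BK}t_vY_v+\Phi_B(t,h),
\]
where $h_v=\delta\sum_{u\in Pa(v)\setminus K}Y_u$. Expand $\Psi=\Phi_B(t,0)+\sum_{\gamma\neq0}\psi_\gamma(t)Y^\gamma$, treating the $Y_u$ as indeterminates. By Lemma \ref{lem:local}, every coefficient of every $\psi_\gamma$ is non-negative. By (\ref{eq:cum}), the cumulant generating function above equals
\begin{equation}\label{eq:step}
\text{const}+\Phi_B(t,0)+\sum_{n\geq1}\frac1{n!}\sum_{\gamma_1,\ldots,\gamma_n\neq0}\psi_{\gamma_1}(t)\cdots\psi_{\gamma_n}(t)\,\kappa'(Y^{\gamma_1},\ldots,Y^{\gamma_n}).
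\end{equation}
The sum converges formally, because each factor $Y_u$ comes with a factor $\delta$ or $t_u$. By (\ref{eq:ls}) and the induction hypothesis, the cumulants in it are non-negative. This proves the first claim. For the second, it now suffices to find one positive contribution to the coefficient of $t_it_j$ with order at most $2\ell+1$.

Call the number of occurrences of nodes and edges in a piece of $\rho$ its size, so that $\rho$ has size $2\ell+1$. If $\rho$ lies in $B$, then its node set is suitable for $t_it_j$, and $\Phi_B(t,0)$ provides the contribution.

Otherwise, let $\rho_1,\ldots,\rho_k$ be the maximal subroutes of $\rho$ outside $B$, with $\rho_s$ running from $u_s$ to $v_s$. They are superactive, because every edge between $B$ and the rest of the graph points into $B$. By induction, $\kappa'(Y_{u_s},Y_{v_s})$ is positive of order at most the size of $\rho_s$. The other pieces of $\rho$ give terms of $\Psi$:
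\begin{itemize}
\item Between $\rho_s$ and $\rho_{s+1}$, the route is $v_s\to u-\cdots-v\leftarrow u_{s+1}$. This collider section meets $K$, so its node set is suitable for $h_uh_v$. By Lemma \ref{lem:local}, $Y_{v_s}Y_{u_{s+1}}$ has a positive coefficient in $\Psi$. Its order is at most the size of the section plus two, one for each arrow.
\item If $i\notin B$, then $u_1=i$ and $t_iY_{u_1}$ has coefficient $1$. If $i\in B$, then $\rho$ starts with $i-\cdots-v\leftarrow u_1$. This section avoids $K$, so its node set is suitable for $t_ih_v$. Hence $t_iY_{u_1}$ has a positive coefficient, of order at most the size of the section plus one. The same holds for $t_jY_{v_k}$.
\end{itemize}
In (\ref{eq:step}), the product of these $k+1$ coefficients multiplies
\[
\kappa'(Y_{u_1},\,Y_{v_1}Y_{u_2},\,\ldots,\,Y_{v_{k-1}}Y_{u_k},\,Y_{v_k}).
\]
By (\ref{eq:ls}), one term of this cumulant is $\prod_s\kappa'(Y_{u_s},Y_{v_s})$. The orders add up to at most the size of $\rho$.
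\end{proof}

\begin{theorem}\label{the:disc}
Let $G$ be a CG with discrete variables that have $r\geq3$ states, and let $L$ be any sharing scheme. Then $p_\theta$ is faithful to $G$ for almost all $\theta\in\Theta_L$.
\end{theorem}

\begin{proof}
Suppose that a superactive route of length $\ell$ joins $i$ and $j$. If $i\ci_p j|K$, then
\[
\Delta=p(x_K=0)\,p(x_K=0,x_i=x_j=1)-p(x_K=0,x_i=1)\,p(x_K=0,x_j=1)
\]
vanishes. For homogeneous parameters, $\Delta$ is a rational function of the entries of $a$, $b$ and $c$. By Lemma \ref{lem:zeroone}, it suffices to show that it is not the zero function. The substitution (\ref{eq:witness}) is a ring homomorphism into $R$ on the rational functions whose denominator does not vanish at the point given by $\delta=0$. We show that it applies to $\Delta$ and gives a non-zero result.

For finite $G$, the result is $p(x_K=0)^2\kappa(Y_i,Y_j)$. By Lemma \ref{lem:positive}, this is non-zero of order at most $2\ell+1$.

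For a time series, consider the matrix $T$ in (\ref{eq:pi}). At $\delta=0$ the chain always appends a slice of zeros. Then $eT=e$ and $T^\tau=\mathbf 1e$, so $T-\mathbf 1e$ is nilpotent. Hence $I-T+\mathbf 1e$ is invertible at $\delta=0$, and the substitution applies to $\pi$ and $\Delta$. It preserves the identities $\pi T=\pi$, $\pi\mathbf 1=1$ and $T\mathbf 1=\mathbf 1$.

Write $T^\tau=\mathbf 1e+\delta S$ over $R$. If a row vector $\eta$ has sum zero, then $\eta T^\tau=\delta\eta S$, and this vector has sum zero too. Therefore $eT^{n\tau}-\pi=(e-\pi)T^{n\tau}$ is divisible by $\delta^n$. Starting the chain from $e$ just before time $s$ gives the homogeneous model on $G[s,t]$, because $c(0,\cdot)=1$. So, for a large enough window, $\Delta$ agrees modulo $\delta^{2\ell+2}$ with its counterpart for $G[s,t]$. The latter is non-zero of order at most $2\ell+1$ once the window contains the route and $K$.
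\end{proof}

The proof also gives parameter values that work for all graphs at once.

\begin{corollary}\label{co:universal}
Let $r=3$. Let the logarithms of the $3+6+9$ free entries of $a$, $b$ and $c$ be the square roots of eighteen distinct primes. Then, for every CG $G$, the homogeneous distribution with these tables is faithful to $G$.
\end{corollary}

\begin{proof}
The square roots are algebraic and linearly independent over $\mathbb Q$. By the Lindemann-Weierstrass theorem (Baker, 1975, Chapter 1), their exponentials are algebraically independent. Each $\Delta$ in the preceding proof is a non-zero rational function with rational coefficients, so it does not vanish at them.
\end{proof}

\section{Unfaithfulness in chain graphs}

We first show that the bounds $r\geq3$ and $m\geq2$ cannot be lowered. The reason is time reversibility, which is well known for parallel spin dynamics (Peretto, 1984) and for univariate Gaussian processes (Weiss, 1975).

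\begin{theorem}\label{the:sharp}
Let $G$ be the time series CG with lines $u_t-v_t-w_t$ and arrows $u_{t-1}\to u_t$, $v_{t-1}\to v_t$ and $w_{t-1}\to w_t$. If the variables are binary, or Gaussian of dimension one, then no $p_\theta$ is faithful to $G$.
\end{theorem}

\begin{proof}
Let $X^t$ denote the slice at time $t$. We claim that $(X^0,X^1)$ and $(X^1,X^0)$ have the same distribution.

In the binary case, $\mathcal C(B)$ contains only nodes and edges. Any function of two binary values $x$ and $y$ has the form $Jxy+f(x)+g(y)$. So the transition probability from a slice $x$ to a slice $y$ is $\exp(H(y)+x^TWy)/Z(x)$, with $W$ diagonal. The distribution proportional to $e^{H(x)}Z(x)$ satisfies detailed balance, and the claim follows.

In the Gaussian case, $X^1$ is $FX^0$ plus noise with covariance $\Omega^{-1}$, where $F=\Omega^{-1}W$ and $W$ is diagonal. Since $\Omega^{-1}F^T=F\Omega^{-1}$, the covariance between $X^1$ and $X^0$ is $\sum_{n\geq0}F^{2n+1}\Omega^{-1}$. This matrix is symmetric, and the claim follows again.

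Now $u_1\ci_{p_\theta}w_1|v_1u_0v_0w_0$ by the form of the transition. Exchanging the slices gives $u_0\ci_{p_\theta}w_0|v_0u_1v_1w_1$. However, the route $u_0\to u_1-v_1-w_1\leftarrow w_0$ is superactive with respect to $v_0u_1v_1w_1$.
\end{proof}

In the rest of this section the variables are Gaussian with $m=1$. We show that the models with a faithful distribution cannot be recognized. An instance of Post's correspondence problem is a list of pairs $(\omega_{k,1},\omega_{k,2})$, $1\leq k\leq n$, of non-empty words over $\{0,1\}$. A solution is a non-empty sequence $k_1,\ldots,k_l$ with $\omega_{k_1,1}\cdots\omega_{k_l,1}=\omega_{k_1,2}\cdots\omega_{k_l,2}$. It is undecidable whether a solution exists (Post, 1946). From an instance we build a coloured time series CG $G$ in which the conditioning set chooses the sequence.

A \emph{gate} has nodes $(k,\sigma,s)$, where $k\in\{0,\ldots,n\}$ is the option, $\sigma\in\{1,2\}$ the track and $s\in\{1,2,3,4\}$ the position. Its edges join, for all tracks $\sigma$ and $\sigma'$,
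\begin{itemize}
\item[G1.] $(k,\sigma,s)$ to $(k,\sigma,s+1)$,
\item[G2.] $(k,\sigma,1)$ to $(k',\sigma',2)$, and $(k,\sigma,3)$ to $(k',\sigma',4)$, if $k\neq k'$, and
\item[G3.] $(k,\sigma,2)$ to $(k',\sigma',3)$ if $k<k'$.
\end{itemize}
Each slice $t$ has two gates $E_t$ and $F_t$. We connect them in the order $\ldots,E_t,F_t,E_{t+1},\ldots$ as follows.
\begin{itemize}
\item[C1.] For $k\geq1$, join $(k,\sigma,4)$ in $E_t$ to $(k,\sigma,1)$ in $F_t$ by a path with $8|\omega_{k,\sigma}|-8$ new inner nodes. With its four nodes in each gate, this makes a path with $8|\omega_{k,\sigma}|$ nodes, which we call a word path.
\item[C2.] Join $(k,\sigma,4)$ in $F_t$ to $(k',\sigma,1)$ in $E_{t+1}$, unless $k=k'=0$.
\item[C3.] For each track, join a new node to $(0,\sigma,1)$ in $F_t$. These two nodes are the opening ports of slice $t$. The two nodes $(0,\sigma,4)$ in $E_t$ are its closing ports.
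\end{itemize}
We call the result the \emph{core}. It is bipartite. The class that contains the even positions and the ports consists of the \emph{sources}, and the other class of the \emph{sinks}. Direct every edge from its source to its sink. Finally, for each pair $u_1,u_2$ of opening or closing ports, indexed by track, add a \emph{terminal} with two new nodes $y$ and $z$ in the same slice and the arrows
\[
u_1\to y\to z\leftarrow u_2 .
\]
The graph $G$ has no lines, and its arrows advance time by at most one step.

The colouring has six parameters. The arrows of the core have parameter $\delta$, and those of the terminals $\lambda$. Every node with a parent has $D_v=d_*$, and the opening ports have $D_v=d_\#$. The sources along a word path have parameters $d_0$ and $d_1$ that spell $\omega_{k,\sigma}$ with each letter repeated four times. The remaining sources have $d_0$. Directed paths in $G$ have length at most two, so all values with $d_*,d_\#,d_0,d_1>0$ are admissible.

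A sequence $k_1,\ldots,k_l$ and a time $t$ determine two paths $Q_1$ and $Q_2$. The path $Q_\sigma$ stays on track $\sigma$. It starts at the opening port of slice $t$, crosses $F_t$ in option $0$, follows the word paths of $k_1,\ldots,k_l$ in the next $l$ slices, and crosses $E_{t+l+1}$ in option $0$ to the closing port. These paths have no chords and no edges between them. Their node parameters, read in order, coincide exactly when the sequence is a solution.

\begin{lemma}\label{lem:yes}
If the instance has a solution, then no $p_\theta$ with $\theta\in\Theta_L$ is faithful to $G$.
\end{lemma}

\begin{proof}
Take the paths $Q_1$ and $Q_2$ of a solution. Let $K_0$ consist of their sinks and of the parents of these sinks that lie on neither path. Let $i$ be the $z$-node of the terminal at the start. Let $j$ and $k$ be the $y$-node and the $z$-node of the terminal at the end. The route from $i$ to $j$ along $Q_1$ is superactive with respect to $K_0k$.

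Condition on $X_{K_0}$. Each sink of $Q_\sigma$ has exactly two parents outside $K_0$, its neighbours on $Q_\sigma$. So the sources of $Q_1$ and those of $Q_2$ form two independent vectors with the same covariance matrix. Let $\gamma$ be the covariance between the two ports of either path. Put $\beta=\lambda/d_*$. In each terminal,
\[
X_y=\beta X_{u_1}+\varepsilon,\qquad X_z=\beta X_y+\beta X_{u_2}+\varepsilon',
\]
with independent errors of variance $1/d_*$. Let $v$ be the variance of $X_j$. In the terminal at the end, $\beta X_{u_2}+\varepsilon'$ is independent of $X_j$ and also has variance $v$. Hence, given $X_{K_0}$,
\[
\Sigma_{ij}=\beta^3\gamma,\qquad\Sigma_{ik}=\beta^2(1+\beta^2)\gamma,\qquad\Sigma_{jk}=\beta v,\qquad\Sigma_{kk}=(1+\beta^2)v.
\]
Thus $\Sigma_{ij}\Sigma_{kk}=\Sigma_{ik}\Sigma_{jk}$, which means that $i\ci_{p_\theta}j|K_0k$.
\end{proof}

For the converse we must control every triple $(i,j,K)$. Call a triple \emph{spurious} if $i\nci_G j|K$ but $\Sigma_{ij|K}=0$ throughout $\Theta_L$. Given $K$, call a core node \emph{open} if it is a source outside $K$ or a sink in $K$. The inner core nodes of a superactive route are open, and a route can move freely through open nodes. A \emph{cluster} is a maximal set of open nodes that is connected in the core, ignoring directions. The \emph{cost} of a route is the number of times that it uses an arrow of a terminal, i.e. its degree in $\lambda$.

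\begin{lemma}\label{lem:two}
Let $(i,j,K)$ be spurious. Then, possibly after exchanging $i$ and $j$, the following hold.
\begin{enumerate}
\item The node $i$ is the $z$-node of a terminal, and $j$ is the $y$-node of another.
\item The least cost of a superactive route from $i$ to $j$ is divisible by three.
\item There are two superactive routes $\rho_1$ and $\rho_2$ from $i$ to $j$ such that the first and last core nodes of $\rho_\sigma$ are ports on track $\sigma$, and no cluster meets both routes.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_0$ be the least cost of a superactive route from $i$ to $j$, and call the superactive routes of this cost cheapest. By Lemma \ref{lem:routes}, the cheapest routes with any given degree in $\delta$ must cancel. This degree determines the number of colliders in the core, because each core arrow has exactly one sink. So the cheapest routes cannot all have the same number of colliders in terminals. In particular, $i$ and $j$ are not in the same terminal, since $y\to z$ would then be the only cheapest route.

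A cheapest route never leaves a port for a terminal and comes straight back to that port, and it never oscillates between $y$ and $z$. Indeed, such detours can be removed without losing superactivity. So each inner visit to a terminal is a passage $u_1\to y\to z\leftarrow u_2$, in either direction, with cost three and one collider. An end of the route that lies in a terminal has one of four forms:
\[
\begin{array}{lccc}
 & \text{cost} & \text{colliders} & \text{track}\\
y\leftarrow u_1 & 1 & 0 & 1\\
y\to z\leftarrow u_2 & 2 & 1 & 2\\
z\leftarrow u_2 & 1 & 0 & 2\\
z\leftarrow y\leftarrow u_1 & 2 & 0 & 1
\end{array}
\]
Thus $c_0=e_i+e_j+3q$. Here $q$ is the number of passages, and $e_i$ and $e_j$ are the costs of the ends, which are zero for ends in the core.

Given $i$ and $j$, the residue of $c_0$ modulo three determines $e_i+e_j$, and hence $q$. It determines $e_i$ and $e_j$ separately, unless both ends are in terminals and $e_i+e_j=3$. Even then, the ends have exactly one collider if both are $y$-nodes, and none if both are $z$-nodes. So we may assume that $i$ is a $z$-node, $j$ is a $y$-node and $e_i+e_j=3$. Moreover, there must be cheapest routes $\rho_1$ with $(e_i,e_j)=(2,1)$ and $\rho_2$ with $(e_i,e_j)=(1,2)$. By the table, both ends of $\rho_\sigma$ are on track $\sigma$.

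Suppose that a cluster meets both routes. Within it, we can connect the beginning of each route to the end of the other. This gives two superactive routes whose costs add up to $2c_0$ and are congruent to $2+2$ and $1+1$ modulo three. Neither cost equals $c_0$, so one is smaller. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:no}
If there is a spurious triple, then the instance has a solution.
\end{lemma}

\begin{proof}
Take $\rho_1$ and $\rho_2$ from Lemma \ref{lem:two}. By removing loops, we may assume that neither repeats a core node. Since no cluster meets both routes, their core nodes are distinct and non-adjacent, and no open node is adjacent to a core node of each.

\textbf{Step 1} We locate the two terminals. Suppose that one of them belongs to the opening ports of slice $t$, and follow the routes from there. Neither route can use a passage of this terminal, which would lead to the port of the other. So $\rho_\sigma$ continues to $(0,\sigma,1)$ in $F_t$. By G2, no node of another option in position $2$ is open, so $\rho_\sigma$ continues to $(0,\sigma,2)$. By G2 again, no node of another option in position $1$ is open. Hence the routes cannot return through $F_t$, and the other terminal is in a later slice.

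In the same way, if one terminal belongs to the closing ports of slice $t$, then these ports are the only open nodes in position $4$ of $E_t$, and the other terminal is in an earlier slice. So the routes join the opening ports of a slice $t_0$ to the closing ports of a slice $t_1>t_0$.

\textbf{Step 2} We show that the clusters of these ports are the paths $Q_1$ and $Q_2$ of some sequence. Consider any of the gates $F_{t_0},E_{t_0+1},\ldots,E_{t_1}$. Both routes cross it from position $1$ to position $4$, so each uses an edge between positions $2$ and $3$. Say that this edge goes from option $k$ to option $l\geq k$ for $\rho_1$, and from $k'$ to $l'\geq k'$ for $\rho_2$. The routes are non-adjacent, so G3 gives $l'\leq k$ and $l\leq k'$. Hence $k=l=k'=l'$, and the two edges lie on the two tracks of option $k$.

By G2, no node of another option is open in position $1$ or $4$. So the routes use both nodes of option $k$ in each of these positions. By G2 again, no node of another option is open in position $2$ or $3$. Thus the open nodes of the gate are exactly the eight nodes of one option.

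This option is $0$ in $F_{t_0}$ and in $E_{t_1}$, so $t_1>t_0+1$ by C2. For $t_0<t<t_1$, both routes pass from $E_t$ to $F_t$. By C1, these two gates have the same option $k_t\geq1$, and both of its word paths are open. The sequence $k_{t_0+1},\ldots,k_{t_1-1}$ is as required.

\textbf{Step 3} We show that this sequence is a solution. Following $Q_1$ between the two ends of $\rho_1$ gives a superactive route of cost three. By Lemma \ref{lem:two}, this is the least cost. By Lemma \ref{lem:routes} and the table, the coefficient of $\lambda^3$ in $\Sigma_{ij|K}$ is $d_*^{-3}(\Gamma_1-\Gamma_2)$, where $\Gamma_\sigma$ is the signed sum of the weights of the routes inside $Q_\sigma$ from one port to the other. Hence $\Gamma_1=\Gamma_2$ identically.

Let $Q_\sigma$ have $h$ nodes. Let $f_s$ be the parameter $D_v$ of its $s$th node if this node is a source, and $-d_*$ if it is a sink. Then $\Gamma_\sigma$ is the corner entry of the inverse of the tridiagonal matrix with diagonal $f_1,\ldots,f_h$ and off-diagonal entries $-\delta$. That is,
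\[
\Gamma_\sigma=\frac{\delta^{h-1}}{N_1},\qquad N_s=f_sN_{s+1}-\delta^2N_{s+2},\qquad N_{h+1}=1,\qquad N_{h+2}=0.
\]
Comparing orders in $\delta$ shows that the two paths have the same $h$, and hence the same polynomial $N_1$. The variable $d_\#$ occurs only as $f_1$, so they also have the same $N_2$ and $N_3$. If they have the same $N_s$ and $N_{s+1}$, then they have the same $f_s$, which is $N_s/N_{s+1}$ at $\delta=0$, and therefore the same $N_{s+2}$. By induction, the node parameters of $Q_1$ and $Q_2$ coincide.
\end{proof}

\begin{theorem}\label{the:undecidable}
For Gaussian variables of dimension one, there is no algorithm that decides, given a time series CG $G$ and a colouring, whether some $p_\theta$ with $\theta\in\Theta_L$ is faithful to $G$. The same holds with ``almost all'' in place of ``some''. This remains true for graphs without lines, with $\tau=1$, and with four node colours and two arrow colours.
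\end{theorem}

\begin{proof}
The coloured graph above is computable from the instance. If the instance has a solution, then no $p_\theta$ is faithful, by Lemma \ref{lem:yes}. If it has none, then no triple is spurious, by Lemma \ref{lem:no}. Almost all $p_\theta$ are then faithful, by Lemma \ref{lem:zeroone}.
\end{proof}

\section{Conclusions}

We have determined for which numbers of states, and for which Gaussian dimensions, the faithfulness theorems of Pe\~na (2009, 2011) survive every sharing of parameters, including stationarity.
\begin{itemize}
\item With at least three states or two Gaussian dimensions, almost all the distributions in the model are faithful. Sharing then creates no independencies beyond those that can be read from the graph.
\item With two states or one Gaussian dimension, there is a graph on three series to which no stationary process in the model is faithful.
\item With one Gaussian dimension, Lemma \ref{lem:routes} describes the extra independencies of a coloured model as cancellations between routes with even and odd numbers of collider sections. Whether any such independence exists is undecidable.
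\end{itemize}

Two questions are not settled here. Our binary example is a stationary process, and we do not know whether the same failure can occur in a finite graph. Our reduction shares parameters between different series, and we do not know whether the problem remains undecidable when stationarity is the only constraint.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Baker, A. (1975). \emph{Transcendental Number Theory}. Cambridge University Press.
\item Boege, T., Kubjas, K., Misra, P. and Solus, L. (2024). Colored Gaussian DAG models. arXiv:2404.04024.
\item Boeken, P., Forr\'e, P. and Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.
\item Dahlhaus, R. and Eichler, M. (2003). Causality and graphical models in time series analysis. In \emph{Highly Structured Stochastic Systems}. Oxford University Press.
\item Gerhardus, A. (2024). Characterization of causal ancestral graphs for time series with latent confounders. \emph{Ann. Statist.} 52, 103--130.
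\item Gonz\'alez-P\'erez, I. (2025). Causality for VARMA processes with instantaneous effects: The global Markov property, faithfulness and instrumental variables. arXiv:2501.13037.
\item H{\o}jsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. \emph{J. R. Stat. Soc. B} 70, 1005--1027.
\item Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\item Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.} 4, 319--329.
\item Levitz, M., Perlman, M. D. and Madigan, D. (2001). Separation and completeness properties for AMP chain graph Markov models. \emph{Ann. Statist.} 29, 1751--1784.
\item Malioutov, D. M., Johnson, J. K. and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. \emph{J. Mach. Learn. Res.} 7, 2031--2064.
\item Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In \emph{Proc. 11th Conference on Uncertainty in Artificial Intelligence}.
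\item Mityagin, B. S. (2020). The zero set of a real analytic function. \emph{Math. Notes} 107, 529--530.
\item Pe\~na, J. M. (2009). Faithfulness in chain graphs: The discrete case. \emph{Internat. J. Approx. Reason.} 50, 1306--1313.
\item Pe\~na, J. M. (2011). Faithfulness in chain graphs: The Gaussian case. In \emph{Proc. 14th International Conference on Artificial Intelligence and Statistics}. arXiv:1008.2277.
\item Peretto, P. (1984). Collective properties of neural networks: A statistical physics approach. \emph{Biol. Cybern.} 50, 51--62.
\item Post, E. L. (1946). A variant of a recursively unsolvable problem. \emph{Bull. Amer. Math. Soc.} 52, 264--268.
\item Schamberg, G. and Coleman, T. P. (2019). On the bias of directed information estimators. arXiv:1902.00580.
\item Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma. \emph{J. Stat. Phys.} 118, 1151--1261.
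\item Spirtes, P., Glymour, C. and Scheines, R. (1993). \emph{Causation, Prediction, and Search}. Springer.
\item Studen\'y, M. (1998). Bayesian networks from the point of view of chain graphs. In \emph{Proc. 14th Conference on Uncertainty in Artificial Intelligence}.
\item Sullivant, S., Talaska, K. and Draisma, J. (2010). Trek separation for Gaussian graphical models. \emph{Ann. Statist.} 38, 1665--1685.
\item Tchetgen Tchetgen, E. J., Fulcher, I. R. and Shpitser, I. (2021). Auto-g-computation of causal effects on a network. \emph{J. Amer. Statist. Assoc.} 116, 833--844.
\item Weiss, G. (1975). Time-reversibility of linear stochastic processes. \emph{J. Appl. Probab.} 12, 831--836.
\item Zhao, Q. (2024). A matrix algebra for graphical statistical models. arXiv:2407.15744.
\end{list}

\end{document}
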